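# Worst-case limits of restarted LOCG acceleration for the sum of coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Zhang and Li accelerate the maximization of a sum of coupled traces by a locally optimal conjugate gradient (LOCG) method. We determine, up to an absolute constant, its worst-case local iteration count when it may also be restarted, though not twice in a row, and may collect up to $m$ residual blocks before shrinking its search space. If the local condition number $\kappa$ exceeds a fixed multiple of $m^2$, then reducing the objective error by a factor $\epsilon\le1/4$ takes $\Theta((\kappa/m)\log(1/\epsilon))$ iterations. The lower bound holds for all such schedules simultaneously, on one instance with 18 columns whose dimension depends on $\kappa$, $m$ and $\epsilon$. It persists on an open set of data and of initial guesses arbitrarily close to the maximizer. In particular, no adaptive restart rule of this kind gives LOCG the $\sqrt\kappa$ complexity of conjugate gradients. A second instance gives the same lower bound when all previous iterates and the last $m$ residual blocks are kept.

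**Keywords** Coupled traces · Stiefel manifold · LOCG · Restarting · Lower bound

**Mathematics Subject Classification** 65F10 · 65K05 · 90C26 · 90C60

## 1 Introduction

We consider the sum of coupled traces

$$
\max_{X\in\mathbb O^{n\times k}}\Big\{f(X):=\sum_{j=1}^{\ell}\big[\operatorname{tr}(X_j^{\rm T}A_jX_j)+2\operatorname{tr}(X_j^{\rm T}D_j)\big]\Big\},\tag{1.1}
$$

where $\mathbb O^{n\times k}=\{X\in\mathbb R^{n\times k}:X^{\rm T}X=I_k\}$, the variable $X=[X_1,\dots,X_\ell]$ is split into column blocks, and $A_j\succeq0$. Following Wang, Zhang and Li [16], put $D=[D_1,\dots,D_\ell]$ and

$$
\mathscr A(X)=[A_1X_1,\dots,A_\ell X_\ell],\quad \mathscr B(X)=\mathscr A(X)+D,\quad
\mathscr R(X)=\mathscr B(X)-X\operatorname{sym}(X^{\rm T}\mathscr B(X)).
$$

The residual $\mathscr R(X)$ is half the Riemannian gradient of $f$.

The self-consistent-field iteration of [16] contains the power method as a special case and can be slow. For that reason [16, Algorithm 2] takes $X^{(i+1)}$ to be a maximizer of $f$ among the matrices whose columns lie in the column space of

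$$[X^{(i)},\ \mathscr R(X^{(i)}),\ X^{(i-1)}].$$

This locally optimal conjugate gradient (LOCG) method performs very well in the experiments of [16] and has since been extended to many other objectives [9]. Its rate of convergence was left open in [16, Sect. 6].

Near a nondegenerate maximizer, (1.1) is close to a quadratic problem with some condition number $\kappa$. One may therefore hope that $O(\sqrt\kappa\log(1/\epsilon))$ iterations reduce the error by a factor $\epsilon$, as they do for the conjugate gradient method (CG). If the plain method misses this bound, there are two standard remedies. One is to restart it from time to time. The other is to let the search space grow for several steps before shrinking it, as in the Davidson method with "$+k$" restarting [15].

Earlier results do not decide whether these remedies work.

- For eigenvalue problems, where the method goes back to Knyazev [6], Ovtchinnikov [11] and Shen and Liang [14] prove local upper bounds.
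- Crowder and Wolfe [2] and Powell [12] show that CG with a wrong first direction may converge only linearly on a quadratic. One restart removes that effect.
- Knyazev and Lashuk [7] show that CG, even with full orthogonalization, can be as slow as steepest descent if the preconditioner changes adversarially at every step.
- Kuruzov, Dorofeev and Gasnikov [8] construct strongly convex functions on which exact subspace methods with long memory follow steepest descent.

The last two are the closest to our work. In our setting, however, the objective is a fixed quadratic, there is no preconditioner, the iteration starts arbitrarily near the solution, and restarts are allowed.

We show that restarts leave the worst-case order unchanged, and that $m$ residual blocks improve it by a factor of order $m$ only. Let

$$C=2\cdot10^6,\qquad \kappa\ge 2Cm^2.\tag{1.2}$$

For every $N$ we construct an instance of (1.1) with $\ell=k=18$, $n=O(mN+\kappa)$ and condition number $\kappa$ on which

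$$
\max f-f(X^{(i)})\ \ge\ \frac12\Big(1-\frac{Cm}{\kappa}\Big)^{i}\big[\max f-f(X^{(0)})\big]\qquad(0\le i\le N)\tag{1.3}
$$

for an open set of initial guesses. The same instance serves every schedule that collects at most $m$ residual blocks at a time and never restarts twice in a row. The schedule may thus be adaptive, random, or chosen with full knowledge of the data. A matching upper bound follows from classical arguments. Neither $C$ nor the number 18 has been optimized.

The construction exploits the coupling in (1.1). The columns of $X$ share one search space but have different matrices $A_j$, so they can supply one another with directions that prevent the usual build-up of momentum.

Sect. 2 defines the class of methods, and Sect. 3 gives the upper bounds. Sect. 4 contains the main construction, for a quadratic model. In Sect. 5 we transfer it to (1.1) and also treat the method that keeps all previous iterates. Sect. 6 concludes.

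**Notation.** $\mathcal R(B)$ is the column space of $B$, $\operatorname{sym}(B)=(B+B^{\rm T})/2$, and $\langle B,B'\rangle=\operatorname{tr}(B^{\rm T}B')$. The matrix $[B;B']$ has $B$ on top of $B'$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$, and we use $\|B\|_2^2\le\|B\|_1\|B\|_\infty$ freely. The indicator of a statement $S$ is $\mathbf 1_S$, and $\operatorname{err}(X)=\max f-f(X)$.

## 2 Condition number and restarted LOCG

Let $X_*$ be a global maximizer. Then $\mathscr B(X_*)=X_*\Lambda_*$ with $\Lambda_*$ symmetric. For $X=X_*+\Delta\in\mathbb O^{n\times k}$ we have $2\operatorname{sym}(X_*^{\rm T}\Delta)=-\Delta^{\rm T}\Delta$, and hence

$$
\operatorname{err}(X)=\langle\Delta,\ \Delta\Lambda_*-\mathscr A(\Delta)\rangle.\tag{2.1}
$$

On the tangent space $\{\xi:\operatorname{sym}(X_*^{\rm T}\xi)=0\}$, write this quadratic form as $\langle\xi,\mathscr L\xi\rangle$ with $\mathscr L$ self-adjoint. The Riemannian Hessian of $f$ at $X_*$ is $-2\mathscr L$ [1]. We call $X_*$ *nondegenerate* if $\mathscr L\succ0$. Its *condition number* is then $\kappa=L/\mu$, where $\mu$ and $L$ are the smallest and largest eigenvalues of $\mathscr L$.

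All methods below choose a subspace $\mathcal W_i\supseteq\mathcal R(X^{(i)})$ and take

$$
X^{(i+1)}\in\arg\max\{f(Y):Y\in\mathbb O^{n\times k},\ \mathcal R(Y)\subseteq\mathcal W_i\}.\tag{2.2}
$$

As in [16, Theorem 4.1], this reduced problem is solved exactly. Its KKT condition is

$$
\mathcal R(\mathscr R(X^{(i+1)}))\perp\mathcal W_i.\tag{2.3}
$$

---

**Algorithm 1** LOCG with restarts and expansions

**Input:** the data of (1.1), $X^{(0)}\in\mathbb O^{n\times k}$, and an integer $m\ge1$.

For $i=0,1,\dots$, choose one of the following and compute $X^{(i+1)}$ by (2.2).

- *Restart:* $\mathcal W_i=\mathcal R([X^{(i)},\mathscr R(X^{(i)})])$.
- *LOCG step:* $\mathcal W_i=\mathcal R([X^{(i)},\mathscr R(X^{(i)}),X^{(i-1)}])$.
- *Expansion:* $\mathcal W_i=\mathcal W_{i-1}+\mathcal R(\mathscr R(X^{(i)}))$.

Step 0 is a restart, no two consecutive steps are restarts, and at most $m-1$ consecutive steps are expansions. The choices are otherwise arbitrary.

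---

We always have $\dim\mathcal W_i\le(m+2)k$. Taking LOCG steps for all $i\ge1$ gives [16, Algorithm 2]. Unless step $i$ is a restart, $\mathcal W_i$ contains the columns of $X^{(i)}$, $\mathscr R(X^{(i)})$ and $X^{(i-1)}$.

## 3 Upper bounds

The next theorem is the benchmark for our lower bounds, and its ideas are known. Part (a) is the CG estimate, derived from orthogonality relations alone in the spirit of [3]. Part (b) is the argument of Nemirovsky and Yudin [10].

**Theorem 3.1** *Let $X_*$ be a nondegenerate global maximizer with condition number $\kappa$, and let $m\ge1$. There is a neighborhood of $X_*$ such that the following hold for iterates of (2.2) that lie in it.*

(a) *If, for $0\le i<m$, the space $\mathcal W_i$ contains the columns of $X^{(t)}$ and $\mathscr R(X^{(t)})$ for all $0\le t\le i$, then*
$$\operatorname{err}(X^{(m)})\le(1+2m^2/\kappa)^{-1}\operatorname{err}(X^{(0)}).$$

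(b) *Let $N=\lceil3\sqrt\kappa\,\rceil$. If $\mathcal W_i\supseteq\mathcal R([X^{(i)},\mathscr R(X^{(i)}),X^{(0)},\sum_{t<i}\mathscr R(X^{(t)})])$ for $0\le i<N$, then $\operatorname{err}(X^{(N)})\le\frac12\operatorname{err}(X^{(0)})$.*

*Proof* Suppose one of the claims fails for a sequence of runs whose iterates tend to $X_*$, and put $\tau^2=\operatorname{err}(X^{(0)})>0$. The error is nonincreasing along a run, and near $X_*$ it is at least $\frac\mu2\|X-X_*\|_{\rm F}^2$. Along a subsequence, therefore, $(X^{(i)}-X_*)/\tau$ tends to a tangent vector $\xi_i$, and $-\mathscr R(X^{(i)})/\tau$ tends to $g_i=\mathscr L\xi_i$. The numbers $e_i=\langle\xi_i,g_i\rangle=\lim\operatorname{err}(X^{(i)})/\tau^2$ are nonincreasing, and $e_0=1$.

In case (a) we have $e_m\ge(1+2m^2/\kappa)^{-1}$, so $g_0,\dots,g_m$ are nonzero. By (2.3) they are mutually orthogonal, which forces $\kappa>1$, and $g_i\perp\xi_t-\xi_0$ for $t\le i$. Let $\Pi$ be the orthogonal projector onto their span, and let $B$ be the inverse of the compression of $\mathscr L^{-1}$ to that span. The spectrum of $B$ lies in $[\mu,L]$, and $x_i=\Pi\xi_i$ satisfies

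$$Bx_i=g_i,\qquad \langle x_i,Bx_i\rangle=e_i,\qquad x_i-x_0\in\operatorname{span}\{g_0,\dots,g_{i-1}\}.$$

By induction, the last span is the $i$th Krylov subspace of $B$ and $g_0$. It is orthogonal to $g_i$, so the $x_i$ are the CG iterates for $Bx=0$. With $T_m$ the Chebyshev polynomial, the standard CG bound [4, Sect. 3.1] gives

$$e_m\le T_m\Big(\frac{\kappa+1}{\kappa-1}\Big)^{-2}\le(1+2m^2/\kappa)^{-2},$$

a contradiction.

In case (b) we have $e_N\ge1/2$. By (2.3), $g_{i+1}$ is orthogonal to $g_i$, $\sum_{t\le i}g_t$, $\xi_{i+1}-\xi_i$ and $\xi_{i+1}-\xi_0$. Hence $e_i=\langle g_i,\xi_0\rangle$ and $\|g_i\|_{\rm F}^2\le\|g_i-g_{i+1}\|_{\rm F}^2\le L(e_i-e_{i+1})$. It follows that

$$Ne_N\le\Big\langle\sum_{i<N}g_i,\xi_0\Big\rangle\le\Big(\sum_{i<N}\|g_i\|_{\rm F}^2\Big)^{1/2}\|\xi_0\|_{\rm F}\le\sqrt{L/\mu}.$$

Thus $e_N\le1/3$, again a contradiction. □

If $X_*$ is the only global maximizer and $X^{(0)}$ is close enough to it, monotonicity keeps all iterates in the neighborhood. The estimates can then be applied cycle after cycle.

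## 4 A slowly convergent model problem

The model problem is to minimize $\langle E,\mathscr H(E)\rangle$, where $\mathscr H$ multiplies the $j$th column of $E$ by a matrix $H_j\succ0$. As in the construction of prescribed GMRES curves [5], we choose the steps and residuals first and the matrices afterwards. The next lemma supplies the matrices. Its formula is the block BFGS update [13].

**Lemma 4.1** *Let $P,Y$ be matrices of the same size such that $T=P^{\rm T}Y$ is symmetric and $T\succeq\sigma I$ with $\sigma>0$. There is a symmetric $H$ with $HP=Y$ and*

$$\frac{\sigma}{3\|P\|_2^2}I\preceq H\preceq\frac{2\|Y\|_2^2}{\sigma}I.$$

*Proof* Let $\Pi$ be the orthogonal projector onto $\mathcal R(P)$, let $\omega=\|Y\|_2^2/\sigma$, and put $H=YT^{-1}Y^{\rm T}+\omega(I-\Pi)$. Then $HP=Y$ and $H\preceq2\omega I$.

Write a vector as $x=Pv+z$ with $P^{\rm T}z=0$, and put $u=T^{-1}Y^{\rm T}x=v+T^{-1}Y^{\rm T}z$. Then $x^{\rm T}Hx\ge\sigma\|u\|_2^2+\omega\|z\|_2^2$. Since $\sigma\le\|P\|_2\|Y\|_2$,

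$$\|x\|_2^2\le2\|P\|_2^2\|u\|_2^2+\Big(\frac{2\|P\|_2^2\|Y\|_2^2}{\sigma^2}+1\Big)\|z\|_2^2\le\frac{3\|P\|_2^2}{\sigma}\,x^{\rm T}Hx.\qquad\square$$

From now on assume (1.2), fix $N\ge1$, and put

$$\delta=\frac{Cm}{\kappa}\le\frac1{2m},\qquad\gamma=\sqrt{1-\delta},\qquad w_t=\gamma^t,\qquad M=N+\lceil2/\delta\rceil.$$

The *states* are the integers $0,\dots,M-1$ and the half-integers $s+\frac12$ with $1\le s\le M-1$. A *move* is a transition between states of the form $\nu\to\lfloor\nu\rfloor+1$ or $s\to s+\frac12$.

The iteration will normally pass from $s$ to $s+1$. A restart at $s\ge1$ will divert it to $s+\frac12$, and the next step will bring it back to $s+1$. This return is what allows one instance to serve all schedules.

Residuals must be orthogonal for the following pairs of states, in which $j,s,t$ are integers:

$$\mathbb P=\{(t,j):0<j-t\le m+1\}\cup\{(s+\tfrac12,j):s\le j\le s+m\}.$$

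### 4.1 One column

Take orthonormal vectors $b_{-1}$, $a_i,b_i,c_i,d_i$ $(0\le i<M)$ and $z_\pi$ $(\pi\in\mathbb P)$, and set $c_{-1}=0$. Let $q_0=0$ and $q_i=m\lfloor(i-1)/m\rfloor$ for $i\ge1$, and let $\lambda_i=\max\{-1,q_i-m\}$. Then

$$1\le i-\lambda_i\le2m,\qquad\text{and}\qquad i-\lambda_i\ge m+1\ \text{ if }\lambda_i\ge0.\tag{4.1}$$

Define two running sums and a tail by

$$u_i=\sum_{\lambda_i\le t<q_i}\frac{b_t}{w_t},\qquad v_i=\sum_{q_i\le t<i}\frac{b_t}{w_t},\qquad h_t=\sum_{i<M:\ \lambda_i>t}w_ia_i.$$

For $i\ge1$ the vectors $u_i,v_i$ are nonzero and orthogonal, and

$$(u_i,v_i)=\begin{cases}(u_{i-1},\ v_{i-1}+b_{i-1}/w_{i-1}),&q_i=q_{i-1},\\ (v_{i-1},\ b_{i-1}/w_{i-1}),&q_i\ne q_{i-1}.\end{cases}\tag{4.2}$$

The steps for the moves $i\to i+1$ and $s\to s+\frac12$ are

$$p_i=w_i(a_i+c_{i-1})+\frac{w_i^2}{m}(u_i+v_i),\qquad p_s'=\frac{w_s}{8}d_s.$$

The residuals are $r_M=0$ and, at the states,

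$$
\begin{aligned}
r_t&=w_t(a_t+mb_t+d_t)+h_t+y_t,\\
r_{s+1/2}&=mw_{s-1}b_{s-1}+\frac{w_s}{8}(\gamma a_{s-1}-c_{s-1})+h_{s-1}+y_{s+1/2}.
\end{aligned}\tag{4.3}
$$

The corrections $y_\nu$ are sums over pairs: each $\pi=(\nu,j)\in\mathbb P$ contributes $\|h_j\|_2z_\pi$ to $y_j$ and $-\|h_j\|_2z_\pi$ to $y_\nu$.

Collect the normalized steps and residual differences, for $0\le i<M$ and $1\le s<M$, as the columns of

$$\widehat P=\Big[\frac{p_i}{w_i}\ \Big|\ \frac{p'_s}{w_s}\Big],\qquad\widehat Y=\Big[\frac{r_i-r_{i+1}}{w_i}\ \Big|\ \frac{r_s-r_{s+1/2}}{w_s}\Big].\tag{4.4}$$

**Lemma 4.2** *The following statements hold.*

(a) *If $(\nu,j)\in\mathbb P$, then $r_\nu$ is orthogonal to $a_j,b_j,c_j,d_j$ and $r_j$.*

(b) *$\widehat P^{\rm T}\widehat Y$ is symmetric and $\widehat P^{\rm T}\widehat Y\succeq\frac1{18}I$.*

(c) *$\|\widehat P\|_2^2\le6$ and $\|\widehat Y\|_2^2\le130\,m/\delta$.*

*Proof* (a) By (4.1), $h_t$ involves only vectors $a_i$ with $i\ge t+m+2$. Thus $r_\nu$ has no component along $a_j,b_j,c_j,d_j$. In $r_\nu^{\rm T}r_j$ the tails contribute $\|h_j\|_2^2$, the corrections contribute $-\|h_j\|_2^2$, and all other terms vanish.

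(b) Directly from the definitions,

$$
\begin{aligned}
r_t^{\rm T}p_i&=w_i^2(\mathbf 1_{t=i}+\mathbf 1_{\lambda_i\le t<i}+\mathbf 1_{t<\lambda_i})=w_i^2\mathbf 1_{t\le i},
& r_t^{\rm T}p_s'&=\tfrac18w_s^2\mathbf 1_{t=s},\\
r_{s+1/2}^{\rm T}p_i&=w_i^2\mathbf 1_{s\le i}+\tfrac18w_s^2(\mathbf 1_{i=s-1}-\mathbf 1_{i=s}),
& r_{s+1/2}^{\rm T}p'_t&=0.
\end{aligned}\tag{4.5}
$$

Therefore

$$\widehat P^{\rm T}\widehat Y=\begin{bmatrix}I&B/8\\B^{\rm T}/8&I/8\end{bmatrix},\qquad B_{is}=\mathbf 1_{i=s}-\gamma\mathbf 1_{i=s-1}.$$

The claim follows from $\|B\|_2\le2$ and the inequality $x^2-xy/2+y^2/8\ge(x^2+y^2)/18$.

(c) The $a$-part and the $c$-part of $\widehat P$ each have norm at most 1. By (4.1), the $b$-part has at most $2m$ nonzero entries in each row and column, each at most $1/m$, so its norm is at most 2. The columns $d_s/8$ are orthogonal to all other columns. This gives $\|\widehat P\|_2^2\le6$.

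For $\widehat Y$, consider the tails first. The vectors $h_t-h_{t+1}$ have disjoint supports, and each has at most $m$ nonzero entries, none exceeding $w_{t+1}$. The tails therefore contribute to $\widehat Y$ a matrix of squared norm at most $2m\le m/\delta$.

The remainder of $\widehat Y$ is $FJ$, where column $\nu$ of $F$ is $r_\nu$ without its tail, divided by $w_{\lfloor\nu\rfloor}$. The entries of $J$ have modulus at most 1, with at most two nonzeros per column and three per row. Hence $\|J\|_2^2\le6$.

The $z$-part of $F$ has entries of modulus at most $\delta^{-1/2}$, because $\|h_j\|_2^2\le w_j^2/\delta$ and $j\ge\lfloor\nu\rfloor$ for $(\nu,j)\in\mathbb P$. It has at most two nonzeros per row and $3(m+1)\le6m$ per column, so its squared norm is at most $12m/\delta$.

In the rest of $F$, the integer columns are mutually orthogonal with squared norm $m^2+2$. The half-integer columns are mutually orthogonal with squared norm at most $2m^2+1$. This part has squared norm at most $3m^2+3\le6m/\delta$. Altogether $\|F\|_2^2\le18m/\delta$, and

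$$\|\widehat Y\|_2^2\le(\sqrt{108}+1)^2m/\delta\le130\,m/\delta.\qquad\square$$

### 4.2 Eighteen columns

A single column would not take the steps $p_i$, since its own search space lacks the vectors that make them up. We use three orthogonal copies of the construction. The missing vectors of each copy are carried by the residuals of a second copy and by the steps of the third.

**Lemma 4.3** *There are symmetric matrices $H_1,\dots,H_{18}$ of order $O(mN+\kappa)$, with spectra in $[1/\kappa,1]$ that contain $1/\kappa$, and matrices $E_\nu$ with 18 columns, indexed by the states, with the following properties. Write $G_\nu=\mathscr H(E_\nu)$ and $e_\nu=\langle E_\nu,G_\nu\rangle$.*

(a) *Every $G_\nu$ has full column rank, and $G_\nu^{\rm T}G_j=0$ for $(\nu,j)\in\mathbb P$.*

(b) *For every move $\nu\to t$ to an integer state, $(E_\nu-E_t)^{\rm T}G_j=0$ for all integer states $j\ge t$. If $\nu\ge1$, then $E_\nu-E_t$ has full column rank.*

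(c) *$\mathcal R(E_0-E_1)\subseteq\mathcal R(G_0)$ and $\mathcal R(E_s-E_{s+1/2})\subseteq\mathcal R(G_s)$. For any two successive moves $\nu^-\to\nu\to t$ with $t$ an integer,*
$$\mathcal R(E_\nu-E_t)\subseteq\mathcal R([G_\nu,\ E_{\nu^-}-E_\nu]).$$

(d) *The $e_\nu$ are positive and decrease with $\nu$, and $e_t\ge\frac34(1-\delta)^te_0$ for integers $0\le t\le N$.*

*Proof* Consider the spaces

$$\mathcal G_t=\operatorname{span}\{r_t,a_t,b_t,c_t,d_t\},\qquad\mathcal G_{s+1/2}=\operatorname{span}\{r_{s+1/2},c_{s-1},u_s,v_s\}.$$

Add $b_{-1}$ to $\mathcal G_0$. Then enlarge each space to dimension 6 with new orthonormal vectors that are used nowhere else. Let $\mathcal V$ be the span of all basis vectors introduced so far. Its dimension is $O(mM)=O(mN+\kappa)$.

For an integer $j\ge1$, the space $\mathcal G_j$ is orthogonal to every $a_i,b_i,c_i,d_i$ with $i<j$. Together with Lemma 4.2(a), this gives

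$$\mathcal G_\nu\perp\mathcal G_j\qquad\text{for }(\nu,j)\in\mathbb P.\tag{4.6}$$

Let $R_\nu$ be a basis matrix of $\mathcal G_\nu$ with first column $r_\nu$, let $R_M=0$, and put

$$
\begin{aligned}
P_i&=[p_i,\ a_i,\ b_i,\ c_i,\ u_i,\ v_i],\\
P_s'&=[p'_s,\ a_s/2,\ b_s/2,\ c_s/2,\ 0,\ 0],\qquad P_s''=P_s-P_s'.
\end{aligned}
$$

These matrices have four properties.

1. For $s\ge1$, both $P_s$ and $P''_s$ have rank 6. Their last five columns are nonzero and orthogonal, and only the first column involves $c_{s-1}$.
2. The columns of $P_s$ and $P_s''$ are orthogonal to $\mathcal G_j$ for integers $j>s$, since they involve only indices up to $s$.
3. By inspection, $\mathcal R(P_0)\subseteq\mathcal G_0$, $\ \mathcal R(P'_s)=\operatorname{span}\{a_s,b_s,c_s,d_s\}\subseteq\mathcal G_s$, and $\mathcal R(P''_s)\subseteq\mathcal G_{s+1/2}+\mathcal R(P'_s)$.
4. For $s\ge1$, (4.2) gives $\mathcal R(P_s)\subseteq\mathcal G_s+\operatorname{span}\{b_{s-1},c_{s-1},u_{s-1},v_{s-1}\}$. The last span lies in $\mathcal R(P_{s-1})$, and also in $\mathcal R(P''_{s-1})$ if $s\ge2$.

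Let $\iota_\rho$, $\rho\in\mathbb Z/3\mathbb Z$, be the three coordinate embeddings of $\mathcal V$ in $\mathcal V^3$, and let $\eta>0$. For $V=[x_1,\dots,x_6]$ and $\theta\in\{1,2\}$, let $V^{[\theta]}$ have the 18 columns

$$\iota_\rho x_1,\qquad\iota_\rho x_1+\eta\,\iota_{\rho+\theta}x_l\qquad(2\le l\le6,\ \rho\in\mathbb Z/3\mathbb Z),$$

in a fixed order. This operation is linear in $V$, and $\mathcal R(V^{[\theta]})=\mathcal R(V)^3$. It therefore preserves full column rank, inclusion and orthogonality of column spaces. Since $\rho,\rho+1,\rho+2$ are distinct, the $j$th columns of $U^{[1]}$ and $V^{[2]}$ have the same inner product as the first columns of $U$ and $V$.

For each $j$, form the matrices (4.4) with $r_\nu,p_i,p'_s$ replaced by the $j$th columns of $R_\nu^{[1]},P_i^{[2]},(P'_s)^{[2]}$. The product $\widehat P^{\rm T}\widehat Y$ does not change. For small $\eta$, the squared norms of the two factors are at most $7$ and $144m/\delta$. Lemma 4.1 with $\sigma=1/18$ gives a symmetric $H_j$ that maps the first factor to the second and has spectrum in $[1/378,\ 5184m/\delta]$. Define

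$$E_t=\sum_{i=t}^{M-1}P_i^{[2]},\qquad E_{s+1/2}=E_s-(P'_s)^{[2]}.$$

Telescoping gives $\mathscr H(E_\nu)=R_\nu^{[1]}$. Now (4.6) yields (a), properties 1 and 2 yield (b), and properties 3 and 4 yield (c).

By (4.5),

$$e_t=18\sum_{i=t}^{M-1}w_i^2,\qquad e_{s+1/2}=e_s-\tfrac{18}{8}w_s^2.$$

These numbers are positive and decreasing. For $t\le N$,

$$e_t/e_0\ge(1-\delta)^t-(1-\delta)^M\ge(1-\exp(-2))(1-\delta)^t,$$

which proves (d).

Finally, multiply every $H_j$ by $378/\kappa$. Since $378\cdot5184<C$, the spectra now lie in $[1/\kappa,1]$. Append one coordinate on which every $H_j$ equals $1/\kappa$ and every $E_\nu$ vanishes. Neither change affects (a)–(d). □

## 5 Lower bounds

Throughout this section $\ell=k=18$, each block $X_j$ is one column, and $H_j,E_\nu,G_\nu,e_\nu$ come from Lemma 4.3.

### 5.1 Restarts and expansions

**Theorem 5.1** *Let $m,N\ge1$ and $\kappa\ge2Cm^2$. There is an instance of (1.1) with $\ell=k=18$, $n=O(mN+\kappa)$ and all $A_j\succ0$ for which the following hold.*

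(a) *The global maximizer $X_*$ is unique and nondegenerate, with condition number $\kappa$.*

(b) *Every neighborhood of $X_*$ in $\mathbb O^{n\times k}$ contains a nonempty open set $\mathcal O$ such that every run of Algorithm 1 with $X^{(0)}\in\mathcal O$ satisfies*
$$\operatorname{err}(X^{(i)})\ge\frac12\Big(1-\frac{Cm}\kappa\Big)^i\operatorname{err}(X^{(0)})>0\qquad(0\le i\le N).\tag{5.1}$$

(c) *With the same $\mathcal O$, inequality (5.1) holds for all data $A_j=A_j^{\rm T}$ and $D$ sufficiently close to those of the instance.*

*Proof* Take

$$A_j=\begin{bmatrix}I_k&0\\0&2I-H_j\end{bmatrix},\qquad D=X_*=\begin{bmatrix}I_k\\0\end{bmatrix}.\tag{5.2}$$

For $X=[Q;Z]\in\mathbb O^{n\times k}$, direct calculation gives

$$f(X_*)-f(X)=\|Q-I_k\|_{\rm F}^2+\langle Z,\mathscr H(Z)\rangle,\qquad\mathscr B(X)=2X-[Q-I_k;\ \mathscr H(Z)].\tag{5.3}$$

The tangent vectors at $X_*$ are the matrices $[\Omega;Z]$ with $\Omega$ skew-symmetric. Thus the extreme eigenvalues of $\mathscr L$ are $1/\kappa$ and 1, and (a) follows.

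For $\tau>0$, let $\mathcal O_\tau$ consist of the points of $\mathbb O^{n\times k}$ at distance less than $\tau^{3/2}$ from $X_*+\tau[0;E_0]$. This set is open. For small $\tau$ it contains the orthonormal polar factor of that matrix, which is at distance $O(\tau^2)$. We claim that, for all small $\tau$, (5.1) holds for every run from $\mathcal O_\tau$ and all data within $\tau^3$ of (5.2). This implies (b) and (c).

If the claim is false, there are violating runs along a sequence $\tau\to0$. There are only finitely many schedules of length $N$, so we may assume that all these runs share one schedule. Define states by $\nu_0=0$, $\nu_1=1$ and, for $i\ge1$,

$$\nu_{i+1}=\begin{cases}\nu_i+\frac12,&\text{if step }i\text{ is a restart},\\ \lfloor\nu_i\rfloor+1,&\text{otherwise}.\end{cases}$$

Restarts are not consecutive, so they occur only at integer states. Hence each $\nu_i\to\nu_{i+1}$ is a move, and $\nu_i\le i$. We prove by induction that

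$$X^{(i)}=X_*+\tau[0;E_{\nu_i}]+o(\tau)\qquad(0\le i\le N).\tag{5.4}$$

The case $i=0$ is clear. Suppose (5.4) holds up to some $i<N$. The perturbation of the data changes $f$ and $\mathscr R$ by $O(\tau^3)$, uniformly on $\mathbb O^{n\times k}$. So (5.3) gives

$$\mathscr R(X^{(t)})=-\tau[0;G_{\nu_t}]+o(\tau)\qquad(t\le i).\tag{5.5}$$

*A feasible competitor.* By Lemma 4.3(c), there are $k\times k$ matrices $S,S'$ with

$$E_{\nu_i}-E_{\nu_{i+1}}=G_{\nu_i}S+(E_{\nu_{i-1}}-E_{\nu_i})S',$$

where the $S'$-term, here and below, is absent at a restart. The matrix

$$Y=X^{(i)}+\mathscr R(X^{(i)})S+(X^{(i)}-X^{(i-1)})S'=X_*+\tau[0;E_{\nu_{i+1}}]+o(\tau)$$

has its columns in $\mathcal W_i$ and satisfies $Y^{\rm T}Y=I+o(\tau)$. Its polar factor is therefore feasible for (2.2) and has the same expansion. By optimality of $X^{(i+1)}$ and (5.3), the matrices $(X^{(i+1)}-X_*)/\tau$ are bounded, and every limit point $[\Omega;E]$ of them satisfies

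$$\|\Omega\|_{\rm F}^2+\langle E,\mathscr H(E)\rangle\le e_{\nu_{i+1}}.\tag{5.6}$$

*An enclosing space.* We find an index $t_0\le i$ and matrices $K(\tau)\to[0;K]$ such that

$$\mathcal W_i\subseteq\mathcal R([X^{(t_0)},K(\tau)]),\qquad K\text{ has full column rank},\qquad K^{\rm T}G_{\nu_{i+1}}=0.\tag{5.7}$$

Let $i_0\le i$ be the last step that is not an expansion. Then $i+1-i_0\le m$.

Suppose first that step $i_0$ or step $i_0-1$ is a restart, and let $t_0$ be that step. Let $K(\tau)$ consist of the blocks $-\mathscr R(X^{(t)})/\tau$ for $t_0\le t\le i$. The inclusion in (5.7) holds because $\mathcal W_t\subseteq\mathcal W_{t-1}+\mathcal R(\mathscr R(X^{(t)}))$ at every step. The list $\nu_{t_0},\dots,\nu_{i+1}$ is an initial part of

$$0,1,\dots,m+1\qquad\text{or}\qquad s,\ s+\tfrac12,\ s+1,\ s+2,\dots,s+m.$$

By Lemma 4.3(a), the corresponding $G_\nu$ have full column rank and mutually orthogonal column spaces. With (5.5), this proves (5.7).

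Otherwise, step $i_0$ is an LOCG step and $\nu_{i_0-1}\ge1$. The states $\nu_{i_0},\dots,\nu_{i+1}$ are then at most $m+1$ consecutive integers. Take $t_0=i_0$, and let $K(\tau)$ consist of $(X^{(i_0-1)}-X^{(i_0)})/\tau$ and the blocks $-\mathscr R(X^{(t)})/\tau$ for $i_0\le t\le i$. Then

$$K=[E_{\nu_{i_0-1}}-E_{\nu_{i_0}},\ G_{\nu_{i_0}},\dots,G_{\nu_i}],$$

and (5.7) follows from Lemma 4.3(a) and (b).

*Identification of the limit.* The bounded matrices $(X^{(i+1)}-Y)/\tau$ have their columns in $\mathcal W_i$. The matrix $[X^{(t_0)},K(\tau)]$ tends to $\operatorname{diag}(I_k,K)$, which has full column rank. The coefficients of those columns therefore stay bounded, and in the limit $\mathcal R(E-E_{\nu_{i+1}})\subseteq\mathcal R(K)$. By the orthogonality in (5.7),

$$\langle E,\mathscr H(E)\rangle=e_{\nu_{i+1}}+\langle E-E_{\nu_{i+1}},\mathscr H(E-E_{\nu_{i+1}})\rangle.$$

Now (5.6) forces $\Omega=0$ and $E=E_{\nu_{i+1}}$. This completes the induction.

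By (5.3) and (5.4), $\operatorname{err}(X^{(i)})/\tau^2\to e_{\nu_i}$. Lemma 4.3(d) gives $e_{\nu_i}\ge e_i\ge\frac34(1-\delta)^ie_0>0$. Hence (5.1) holds for small $\tau$, a contradiction. □

**Corollary 5.1** *Let $\kappa\ge2Cm^2$ and $0<\epsilon\le1/4$. Consider the instances of (1.1), of any dimension, that have a unique nondegenerate global maximizer with condition number $\kappa$, and initial guesses sufficiently close to it. In the worst case, the number of iterations that Algorithm 1 with its best schedule needs to reduce the error by the factor $\epsilon$ lies between*

$$\frac{\kappa}{2Cm}\ln\frac1{2\epsilon}\qquad\text{and}\qquad\frac\kappa m\ln\frac1\epsilon+m.$$

*Proof* For the lower bound, apply Theorem 5.1 with $N$ larger than that bound, and use $-\ln(1-\delta)\le2\delta$. For the upper bound, take LOCG steps at $i=m,2m,\dots$ and expansions in between. Apply Theorem 3.1(a) to each cycle, and use $\ln(1+2x)\ge x$ for $0\le x\le1$. □

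**Remark 5.1** We record three consequences of the proofs.

(i) On the instance (5.2), all schedules follow the same path to first order. An expansion gains nothing over an LOCG step, and a restart after step 0 wastes exactly one iteration.

(ii) The 18 columns contribute equally to every $e_\nu$, so the slow convergence is shared by all of them.

(iii) Optimality of $X^{(i+1)}$ was used only to obtain (5.6). The lower bound therefore remains valid if each reduced problem is solved to within $\tau^3$ in objective value.

### 5.2 Keeping all previous iterates

One might attribute (5.1) to the loss of old iterates. Consider therefore (2.2) with

$$\mathcal W_i=\sum_{0\le t\le i}\mathcal R(X^{(t)})+\sum_{\max\{0,\,i-m+1\}\le t\le i}\mathcal R(\mathscr R(X^{(t)})).\tag{5.8}$$

Theorem 3.1(a) applies to any $m$ consecutive steps of this method. The next theorem shows that its order cannot be improved.

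**Theorem 5.2** *Let $m,N\ge1$ and $\kappa\ge2Cm^2$. There are instances of (1.1) with $\ell=k=18$ and $n=O(mN+\kappa)$, and initial guesses, for which every run of (2.2) with (5.8) satisfies (5.1). They can be chosen so that all global maximizers are nondegenerate with condition numbers arbitrarily close to $\kappa$, and so that $X^{(0)}$ is arbitrarily close to one of them.*

*Proof* Let $J_j=\operatorname{diag}(0_j,I_{k-j})$. For small $\tau>0$ take

$$A_j=2I-\operatorname{diag}(2J_j,H_j)\succeq0,\qquad D=\tau[0;G_0],\qquad X^{(0)}=[I_k;0].$$

Write $Q_{\rm low}$ for the strictly lower triangular part of $Q$. For $X=[Q;Z]\in\mathbb O^{n\times k}$,

$$f(X)=2k+\tau^2e_0-2\|Q_{\rm low}\|_{\rm F}^2-\langle Z-\tau E_0,\mathscr H(Z-\tau E_0)\rangle.\tag{5.9}$$

By Cholesky factorization, any $Z$ with $\|Z\|_2<1$ can be completed to a feasible $X$ with an upper triangular $Q$. The global maximizers are therefore the feasible points with $Z=\tau E_0$ and $Q_{\rm low}=0$.

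At each of them $\Lambda_*=2I$, and the form (2.1) equals $2\|(\Delta_1)_{\rm low}\|_{\rm F}^2+\langle\Delta_2,\mathscr H(\Delta_2)\rangle$ for $\Delta=[\Delta_1;\Delta_2]$. As $\tau\to0$, the maximizers tend to the matrices $[\Sigma;0]$ with $\Sigma$ a diagonal sign matrix. One of these is $X^{(0)}$. On the limiting tangent spaces, $\Delta_1=\Sigma\Omega$ with $\Omega$ skew-symmetric, so $2\|(\Delta_1)_{\rm low}\|_{\rm F}^2=\|\Delta_1\|_{\rm F}^2$. Thus the maximizers are nondegenerate for small $\tau$, and their condition numbers tend to $\kappa$.

We claim that, for $0\le i\le N$,

$$X^{(i)}=[Q_i;\ \tau(E_0-E_i)]\quad\text{with }Q_i\text{ upper triangular}.$$

This holds for $i=0$. Suppose it holds up to some $i<N$. For $t\le i$ we have $\mathscr B(X^{(t)})=2X^{(t)}+\tau[0;G_t]$, and Lemma 4.3(b) gives $(E_0-E_t)^{\rm T}G_t=0$. Hence $\mathscr R(X^{(t)})=\tau[0;G_t]$. Consequently $\mathcal W_i=\mathbb R^k\oplus\mathcal S_i$, where

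$$\mathcal S_i=\sum_{t<i}\mathcal R(E_t-E_{t+1})+\sum_{\max\{0,\,i-m+1\}\le t\le i}\mathcal R(G_t).$$

By Lemma 4.3(a)–(c), $\mathcal S_i$ contains $\mathcal R(E_0-E_{i+1})$ and is orthogonal to $\mathcal R(G_{i+1})$. So $Z=\tau(E_0-E_{i+1})$ is the unique minimizer of the last inner product in (5.9) subject to $\mathcal R(Z)\subseteq\mathcal S_i$. For small $\tau$ it has an upper triangular completion, and every maximizer of (2.2) must then have the claimed form.

It follows that $\operatorname{err}(X^{(i)})=\tau^2e_i$, and Lemma 4.3(d) gives (5.1). □

This example relies on exact linear dependences among the columns of past iterates. Unlike Theorem 5.1, it is not claimed to survive perturbations.

## 6 Concluding remarks

For $\kappa\ge2Cm^2$, the worst-case local complexity of LOCG with non-consecutive restarts and at most $m$ collected residual blocks is $\Theta((\kappa/m)\log(1/\epsilon))$. For $m=1$, which includes the method of [16], it is linear in $\kappa$. Within this class, the complexity of CG requires on the order of $\sqrt\kappa$ residual blocks. Keeping every previous iterate does not reduce that number.

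The obstruction lies in the choice of search space. By Theorem 3.1(b), a space of at most $4k$ dimensions that contains the *sum* of the past residuals halves the error locally in $\lceil3\sqrt\kappa\,\rceil$ steps, also on the instances of Theorem 5.1.

These are worst-case results with a large constant, and they are consistent with the good performance on random data reported in [16]. The dimension of our examples grows with the number of steps, so they do not determine the asymptotic rate on a fixed instance. They also do not cover consecutive restarts. Finally, the construction lets each column have its own matrix. We do not know whether Theorem 5.1 holds for the MAXBET subproblem, where all $A_j$ coincide, or for the MvPS subproblem of [16], where $\ell=2$.
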